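\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\hhat}{\widehat{h}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{The efficiency of soft-labels in logistic regression from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be trained on the votes of $m$ experts in place of the true class labels. For Dirichlet-Multinomial votes with overdispersion parameter $\alpha_0$, Ahfock and McLachlan showed that logistic regression is asymptotically normal, with $m(1+\alpha_0)/(m+\alpha_0)$ times the information of the true labels. They identified the same factor as the relative efficiency of the classification rule. We give a short, self-contained proof under the original second-moment condition on the features. It rests on one inequality, valid for every sample, which bounds the truncated estimation error by the norms of two centred sample means. This inequality gives existence, consistency and uniform integrability at once, and no general theorem on M-estimators or on convergence of concave functions is needed. For the relative efficiency we assume, as the original proof does implicitly, that the error rate has a nonzero Hessian. An example shows that the formula can fail without this condition.
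\end{abstract}

\section{Introduction}
Training labels are often supplied by a panel of experts, who tend to disagree on the cases that are hard to classify. The fraction of votes for a class is then a soft-label, and it may say more about the posterior probability of that class than the true label does. \citet{AM} quantified this for logistic regression under a random effects model for the votes. Their Theorem~1 gives the limiting normal distribution of the estimated coefficients. Their Theorem~2 turns it into a ratio of expected excess error rates.

The constant in both theorems comes from a beta-binomial variance. The work lies in showing that the estimator exists, that it is asymptotically linear, and that its limit law can be carried through an expectation. The original proof obtains the first two points from general results on generalised linear models \citep{FK,F}, and states the expansion needed for the third without proof. That last point needs care. The expected excess error has order $1/n$, so even rare samples, such as those for which the likelihood has no maximiser, could affect it.

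Our argument is built on the inequality
\[
\min(1,|\bhat-\beta|)\le \frac{|V_n|+|B_n-\E B_n|}{\lambda}.
\]
Here $V_n$ is the average score at the true parameter, $B_n$ is an average of bounded matrices, and $\lambda>0$ is a constant. The inequality takes a few lines to prove and has no exceptional event. After it, only textbook facts about sample means are required.

Section~\ref{sec:manual} reviews earlier proofs and reduces the labelling model to two moments. Section~\ref{sec:re} proves the inequality and both theorems. Section~\ref{sec:ex} verifies the smoothness condition on the error rate for normal classes, and shows that it cannot be omitted. Section~\ref{sec:conc} concludes.

\section{Manual labelling}\label{sec:manual}
\subsection{Prior work}
Working with only the conditional mean and variance of a response is the quasi-likelihood approach of \citet{Wed}, which \citet{Wil} applied to overdispersed logistic regression. We follow \citet{Ef} in comparing rules by their expected excess error. \citet{CAD} study conditionally independent labellers, the limiting case $\alpha_0\to\infty$ of the model below.

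The shortest existing proofs of asymptotic normality that we know use concavity. For binary responses, \citet{Hj} first proves consistency and then expands the score. \citet{HP} approximate the rescaled log-likelihood by a quadratic. Both rely on the theorem that pointwise convergence in probability of concave functions is locally uniform \citep{AG}, and on a further argument that passes from the functions to their maximisers. \citet{Ku} uses the Banach fixed point theorem instead, and obtains inequalities on an event that involves the largest feature vector.

These routes give convergence in distribution. To reach the expected error rate one must also bound the contribution of the exceptional samples, and prove uniform integrability on the others. This is usually a separate task. Rates of convergence for convex M-estimators are developed by \citet{Ni}, and in a recent efficiency calculation \citet{WWM} assume that a moment of order $2+\epsilon$ of the rescaled estimator is bounded.

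Two ingredients of our proof are standard. One is the expansion of the score. The other is locating a maximiser from a small gradient and a lower bound on the curvature, as in \citet{FK} and \citet{CLM}. The simplification comes from choosing a lower bound that is itself a mean of bounded terms, and moving its fluctuation to the same side of the inequality as the score. The resulting Lemma~\ref{lem} replaces the uniform convergence theorem, the passage to maximisers, and the separate tail and moment estimates. We are not aware of an earlier use of the bound in this form.

\subsection{Group labelling}
Let $Y\in\mathbb{R}^p$ be a feature vector and put $X=(1,Y^\T)^\T$. Let $Z\in\{0,1\}$ indicate membership of the first of two classes. With $\sigma(t)=1/(1+e^{-t})$, the logistic model is
\begin{equation}\label{eq:lr}
\pr(Z=1\mid Y)=\tau=\sigma(\beta^\T X).
\end{equation}
Let $S$ be the number of votes for the first class among $m\ge1$ experts. For two classes, the Dirichlet-Multinomial model with parameter $\alpha_0>0$ is
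\begin{equation}\label{eq:dm}
P\mid Y\sim\text{Beta}\{\alpha_0\tau,\alpha_0(1-\tau)\},\qquad
S\mid P,Y\sim\text{Binomial}(m,P).
\end{equation}
Given $Y$, the variable $P$ has mean $\tau$ and variance $\tau(1-\tau)/(1+\alpha_0)$. Therefore
\[
\var(S/m\mid Y)=\var(P\mid Y)+\frac{\E\{P(1-P)\mid Y\}}{m}
=\frac{\tau(1-\tau)}{1+\alpha_0}\Bigl(1+\frac{\alpha_0}{m}\Bigr).
\]
The ground-truth label $U=Z$ and the soft-label $U=S/m$ thus both satisfy
\begin{equation}\label{eq:mom}
\E(U\mid Y)=\tau,\qquad \var(U\mid Y)=\tau(1-\tau)/\kappa,
\end{equation}
where $\kappa$ is, respectively,
\[
\kappa_G=1\qquad\text{and}\qquad \kappa_M=\frac{m(1+\alpha_0)}{m+\alpha_0}.
\]
We use nothing else about the labels, and so we treat the two cases together.

\section{Relative efficiency}\label{sec:re}
Up to a positive factor, the logistic log-likelihood for either kind of label is
\[
\ell_n(b)=\frac1n\sum_{j=1}^n\bigl[U_j\,b^\T X_j-\log\{1+\exp(b^\T X_j)\}\bigr].
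\]
Let $\bhat$ be its maximiser. If there is no unique maximiser, $\bhat$ may be any measurable function of the sample. We write $\bhat_G$ when $U=Z$, and $\bhat_M$ when $U=S/m$. The sampling assumption is that of \citet{AM}.

\begin{assumption}\label{a1}
The triples $(Y_j,Z_j,S_j)$ are independent copies of a triple $(Y,Z,S)$ that satisfies \eqref{eq:lr} and \eqref{eq:dm}. The matrix $\cov(Y)$ is finite and positive definite.
\end{assumption}

Under Assumption~\ref{a1}, $a^\T X=0$ almost surely only if $a=0$. Hence $\E\{w(X)XX^\T\}$ is finite and positive definite for every bounded weight $w>0$. In particular this holds for the Fisher information
\[
I_{LR}=\E\{\tau(1-\tau)XX^\T\}=\E\{\sigma'(\beta^\T X)XX^\T\}.
\]
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The function $\sigma'(t)=1/(2+2\cosh t)$ is even, decreases in $|t|$, and satisfies
\begin{equation}\label{eq:sig}
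0<\sigma'(t)\le e^{-|t|},\qquad |\sigma'(s)-\sigma'(t)|\le\min(1,|s-t|).
\end{equation}

By the fundamental theorem of calculus,
\begin{equation}\label{eq:score}
\nabla\ell_n(\beta+h)=V_n-A_n(h)h,
\end{equation}
where
\[
V_n=\frac1n\sum_{j=1}^n(U_j-\tau_j)X_j,\qquad
A_n(h)=\frac1n\sum_{j=1}^n X_jX_j^\T\int_0^1\sigma'\{(\beta+th)^\T X_j\}\,dt .
\]
Put $K=|\beta|+1$. If $|h|\le1$, the integrand is at least $\sigma'(K|X_j|)$. In the positive semidefinite order, then,
\begin{equation}\label{eq:env}
A_n(h)\succeq B_n:=\frac1n\sum_{j=1}^n\sigma'(K|X_j|)X_jX_j^\T\qquad(|h|\le1).
\end{equation}
Let $B=\E B_n$, let $\lambda>0$ be its smallest eigenvalue, and define
\[
\rho_n=\frac{|V_n|+|B_n-B|}{\lambda}.
\]
The summands of $B_n$ are bounded, by \eqref{eq:sig}. Those of $V_n$ have mean zero and covariance $I_{LR}/\kappa$, by \eqref{eq:mom}. So $V_n$ and $B_n-B$ are both centred sample means of terms with finite variance, and $\E\rho_n^2=O(1/n)$.

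\begin{lemma}\label{lem}
For every sample, $\min(1,|\bhat-\beta|)\le\rho_n$. If $\rho_n<1$, then $\ell_n$ has a unique maximiser.
\end{lemma}
\begin{proof}
We may suppose that $\rho_n<1$. Let $h$ maximise $\ell_n(\beta+h)$ over the ball $|h|\le1$. Shrinking $h$ cannot increase this value, so $h^\T\nabla\ell_n(\beta+h)\ge0$. By \eqref{eq:env} and \eqref{eq:score}, it follows that $h^\T B_nh\le h^\T A_n(h)h\le h^\T V_n$. Since $|h|^2\le|h|$,
\[
\lambda|h|^2\le h^\T Bh\le h^\T V_n+h^\T(B-B_n)h\le\lambda\rho_n|h|.
\]
Thus $|h|\le\rho_n<1$, and $\beta+h$ is a local maximiser of $\ell_n$. Also $|B_n-B|<\lambda$, so $B_n$ is nonsingular and the $X_j$ span $\mathbb{R}^{p+1}$. Hence $\ell_n$ is strictly concave, and $\beta+h$ is its unique maximiser.
\end{proof}

\begin{theorem}[\citealp{AM}, Theorem 1]\label{t1}
Under Assumption~\ref{a1}, $\bhat_M$ is consistent for $\beta$, and $\sqrt n(\bhat_M-\beta)\to N(0,I_M^{-1})$ in distribution, with Godambe information
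\[
I_M=\frac{m(1+\alpha_0)}{m+\alpha_0}\,I_{LR}.
\]
The same holds for $\bhat_G$, with $I_{LR}$ in place of $I_M$.
\end{theorem}
\begin{proof}
Put $\hhat=\bhat-\beta$. Since $\E\rho_n^2=O(1/n)$, the event $\{\rho_n<n^{-1/4}\}$ has probability tending to one. On this event Lemma~\ref{lem} gives $|\hhat|<n^{-1/4}$, which proves consistency. On the same event, \eqref{eq:score} and \eqref{eq:sig} give
\[
A_n(\hhat)\hhat=V_n,\qquad
|A_n(\hhat)-A_n(0)|\le\frac1n\sum_{j=1}^n|X_j|^2\min(1,n^{-1/4}|X_j|).
\]
The expectation of the last average tends to zero by dominated convergence, and $A_n(0)\to I_{LR}$ by the law of large numbers. So $A_n(\hhat)\to I_{LR}$ in probability. The central limit theorem gives $\sqrt nV_n\to N(0,I_{LR}/\kappa)$, and Slutsky's lemma yields
\begin{equation}\label{eq:clt}
\sqrt n\,\hhat\to\kappa^{-1/2}W\quad\text{in distribution},\qquad W\sim N(0,I_{LR}^{-1}).
\end{equation}
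Finally, the score of one observation has expected negative derivative $H=I_{LR}$ and covariance $G=I_{LR}/\kappa$. The Godambe information $HG^{-1}H$, which is unchanged by rescaling the log-likelihood, is therefore $\kappa I_{LR}$.
\end{proof}

We turn to classification. The rule with coefficient vector $b$ chooses the first class when $b^\T X>0$. Write $\err(b;\beta)$ for its error rate, and $e(h)=\err(\beta+h;\beta)-\err(\beta;\beta)$ for the excess error. Conditioning on $Y$ gives
\begin{equation}\label{eq:excess}
e(h)=\E\bigl[\,|2\tau-1|\,\mathbf{1}\{\text{the rules for $\beta$ and $\beta+h$ disagree at $Y$}\}\bigr],
\end{equation}
so $0\le e\le1$. The asymptotic relative efficiency of the soft-label rule is
\[
\mathrm{ARE}=\lim_{n\to\infty}\frac{\E\,e(\bhat_G-\beta)}{\E\,e(\bhat_M-\beta)}.
\]
The proof in \citet{AM} forms the matrix $J=\tfrac12\nabla\nabla^\T e(0)$ and cancels $\trace(JI_{LR}^{-1})$ from a ratio. As $e$ has a minimum at zero, $J$ is positive semidefinite when it exists, and this trace is nonzero exactly when $J\ne0$. Their proof therefore presupposes the following condition, which we make explicit.

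\begin{assumption}\label{a2}
The function $e$ is twice differentiable at zero, and $J\ne0$.
\end{assumption}

We use one standard fact \citep[Theorems 3.5 and 3.6]{Bi}. If nonnegative integrable variables $T_n$ converge in distribution to an integrable $T$, then $\E T_n\to\E T$ if and only if the $T_n$ are uniformly integrable.

\begin{theorem}[\citealp{AM}, Theorem 2]\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\mathrm{ARE}=\frac{m(1+\alpha_0)}{m+\alpha_0}.
\]
\end{theorem}
\begin{proof}
Taylor's formula at the minimum gives $e(h)=h^\T Jh+o(|h|^2)$. Since $e\le1$, there is a constant $C$ with $e(h)\le C\min(1,|h|^2)$ for all $h$. By Lemma~\ref{lem}, for every sample,
\[
0\le n\,e(\hhat)\le Cn\rho_n^2\le\frac{2C}{\lambda^2}\bigl(n|V_n|^2+n|B_n-B|^2\bigr).
\]
By the central limit theorem, each of the two terms in parentheses converges in distribution to the squared norm of a centred normal vector. For every $n$, its expectation equals that of the limit, because the covariances agree. Both terms are therefore uniformly integrable, and so are $n\rho_n^2$ and $n\,e(\hhat)$. By \eqref{eq:clt}, $n\,e(\hhat)\to W^\T JW/\kappa$ in distribution. Hence
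\[
n\,\E\,e(\hhat)\to\trace(JI_{LR}^{-1})/\kappa>0 .
\]
The ratio of the limits for $\kappa=1$ and $\kappa=\kappa_M$ is $\kappa_M$.
\end{proof}

\begin{remark}\label{rem}
The proof also covers error rates that are not locally quadratic. In place of Assumption~\ref{a2}, suppose that $e(h)=q(h)+o(|h|^\gamma)$ with $0<\gamma\le2$. Here $q\ge0$ is continuous, is not identically zero, and satisfies $q(th)=t^\gamma q(h)$ for $t>0$. Then $e(h)\le C\min(1,|h|^\gamma)$, so
\[
n^{\gamma/2}e(\hhat)\le C(n\rho_n^2)^{\gamma/2}\le C(1+n\rho_n^2).
\]
The left side is thus uniformly integrable. By \eqref{eq:clt} it converges in distribution to $\kappa^{-\gamma/2}q(W)$. Since $0<\E\,q(W)<\infty$, we obtain $\mathrm{ARE}=\kappa_M^{\gamma/2}$.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Normal classes}
Let class $i$ have prior probability $\pi_i>0$ and distribution $N(\mu_i,\Gamma)$, where $\mu_1\ne\mu_2$ and $\Gamma$ is positive definite. This includes the models in the simulation study of \citet{AM}. Then \eqref{eq:lr} holds with slope $\Gamma^{-1}(\mu_1-\mu_2)\ne0$. For $b=(b_0,b_1^\T)^\T$ with $b_1\ne0$,
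\[
\err(b;\beta)=\pi_1\Phi\Bigl(-\frac{b_0+b_1^\T\mu_1}{(b_1^\T\Gamma b_1)^{1/2}}\Bigr)
+\pi_2\Phi\Bigl(\frac{b_0+b_1^\T\mu_2}{(b_1^\T\Gamma b_1)^{1/2}}\Bigr),
\]
where $\Phi$ is the standard normal distribution function. This expression is smooth near $\beta$. The variable $\beta^\T X$ has a positive continuous density $f$, and $2\sigma(s)-1=\tanh(s/2)$. By \eqref{eq:excess}, lowering the intercept by a small $t>0$ gives the excess error
\[
\int_0^t\tanh(s/2)f(s)\,ds=\tfrac14f(0)t^2+o(t^2).
\]
So $J\ne0$, and Assumption~\ref{a2} holds.

\subsection{Features concentrated near the decision boundary}
Assumption~\ref{a1} alone does not imply the formula in Theorem~\ref{t2}. The reason, familiar from the margin condition of \citet{MT}, is that the excess error depends on the mass near the decision boundary.

Let $p=1$ and $\beta=(0,1)^\T$, and let $Y$ have density $\tfrac14|y|^{-1/2}$ on $[-1,1]$. Generate the labels by \eqref{eq:lr} and \eqref{eq:dm}. Then $\var(Y)=1/5$, so Assumption~\ref{a1} holds. For small $h=(h_0,h_1)^\T$, the rule for $\beta+h$ has threshold $t=-h_0/(1+h_1)$. By \eqref{eq:excess},
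\[
e(h)=\frac14\int_0^{|t|}\tanh(y/2)\,y^{-1/2}\,dy=\frac{|h_0|^{3/2}}{12}+o(|h|^{3/2}).
\]
Remark~\ref{rem} gives $\mathrm{ARE}=\kappa_M^{3/4}$, which is less than $\kappa_M$ for every $m\ge2$. For $m=5$ and $\alpha_0=10$, the efficiency is about $2.65$, whereas $\kappa_M=11/3$.

\section{Conclusion}\label{sec:conc}
The truncated estimation error of logistic regression is bounded, for every sample, in terms of two centred sample means. Both theorems of \citet{AM} follow quickly from this bound: the first exactly as stated, and the second under the smoothness condition implicit in its original proof. Second moments of the features suffice throughout, and the value given to the estimator on separated samples does not matter.

The labelling model enters only through \eqref{eq:mom}, so the argument applies to any other model with moments of that form. For classification we have treated excess errors of local order $\gamma\le2$. When there is little or no mass near the decision boundary, the excess error is flatter, and finer control of the tails of the estimator would be needed.

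\end{document}
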